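\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1}. }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{Least squares estimators for infinite-dimensional reflected Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drift estimation on a fixed time interval for the stochastic heat equation with reflection, the infinite-dimensional reflected Ornstein--Uhlenbeck process. The data are $N$ Fourier modes, observed continuously or at $n$ equidistant times. The least squares estimator converges at rate $N^{3/2}$, but its limit is a normal variable shifted by an explicit multiple of the total mass of the regulator. We remove this random bias using the sampled modes only. For $N^2\ll n\le N^{4-\varepsilon}$ we prove local asymptotic normality, with the same Fisher information as without reflection, and show that the corrected estimator is efficient. In contrast, the path of the total mass of the regulator determines the parameter exactly as soon as it is nonzero.
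\end{abstract}

\section{Introduction}
Let $W$ be a cylindrical Wiener process in $H=L^2(0,1)$ on a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$. The infinite-dimensional Ornstein--Uhlenbeck (OU) process reflected at the level $-a$ solves the equation of \cite{NP},
\begin{equation}\label{spde}
\left\{
\begin{aligned}
&\partial_tX=\theta\Delta X+\dot W+\eta\quad\text{on }[0,T]\times(0,1),\\
&X\ge-a,\qquad X_t(0)=X_t(1)=0,\\
&\textstyle\int(X+a)\,\dd\eta=0.
\end{aligned}
\right.
\end{equation}
Here $\Delta=\partial_x^2$, the field $X$ is continuous, and the regulator $\eta$ is a nonnegative random measure. The parameter $\theta>0$ is unknown, while $a>0$ and $T>0$ are known and fixed. A known noise level is normalized to one by rescaling $X$. We take $X$ stationary (see Remark \ref{robust} for other initial laws) and write
\[
L_t=\eta([0,t]\times(0,1)).
\]

Equations of this type describe interfaces near a hard wall \citep{FO} and limit order books, which are continua of interacting queues \citep{HKN}. The regulator is a singular measure that acts only at exceptional times. Its occupation densities and the contact set are studied in \cite{Z04} and \cite{DMZ}, and \cite{Z17} gives a general account.

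For the scalar reflected OU process, \cite{Bo} study the maximum likelihood estimator and \cite{Hu} an ergodic estimator. Our starting point is \cite{HZ}, who subtract the regulator in a least squares contrast. In their continuous-time least squares estimator (LSE) the regulator term vanishes, and the limit law is the same as without a barrier. This raises two questions for other reflected diffusions. What is lost when the regulator is not observed, and what is gained when it is?

For parabolic equations without reflection, the Fourier method is developed in \cite{HR}, and its time discretization in \cite{CDK}. \cite{CG} and \cite{PS} extend it to semilinear equations. They obtain a centered normal limit when the nonlinear term is known or is of sufficiently low order. For local measurements, \cite{ACP} single out as difficult the critical case, in which the bias has the size of the statistical error. Lower bounds for linear equations are given in \cite{HT} and \cite{PR}. These results do not cover the term $\eta$, and we know of no earlier statistical result for \eqref{spde}.

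In this paper, we answer both questions for \eqref{spde}. Let $e_k(x)=\sqrt2\sin(k\pi x)$ and $\lambda_k=\pi^2k^2$. Let $P_N$ be the projection on $e_1,\dots,e_N$, and let $Q_N=\mathrm{Id}-P_N$. The modes $X^k=\langle X,e_k\rangle$ satisfy
\begin{equation}\label{modes}
\dd X^k_t=-\theta\lambda_kX^k_t\,\dd t+\dd W^k_t+\dd\eta^k_t,\qquad \eta^k_t=\int_0^t\!\!\int_0^1e_k\,\dd\eta .
\end{equation}
Formal minimization of $\sum_{k\le N}\int_0^T|\dot X^k+\theta\lambda_kX^k-\dot\eta^k|^2\dd t$, with and without the last term, gives the continuous-type LSEs
\[
\hat\theta^\eta_N=-\frac1{I_N}\sum_{k\le N}\lambda_k\int_0^TX^k(\dd X^k-\dd\eta^k),\qquad
\hat\theta_N=-\frac1{I_N}\sum_{k\le N}\lambda_k\int_0^TX^k\dd X^k,
\]
where $I_N=\int_0^T\|\Delta P_NX_t\|^2\dd t$. If the modes are observed only at $t_j=jh$, $0\le j\le n$, where $h=T/n$, then It\^o's formula leads to the discrete-type LSE
\[
\tilde\theta_N=\frac{\sum_{k\le N}\lambda_k\big(T+(X_0^k)^2-(X_T^k)^2\big)}{2h\sum_{j<n}\|\Delta P_NX_{t_j}\|^2}.
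\]

Reflection turns out to be exactly critical. With
\[
\I=\frac{\pi^2T}{6\theta},\qquad \beta(\theta)=\frac{4\sqrt{2\theta}}{\pi^{3/2}T},
\]
the limit of $N^{3/2}(\hat\theta_N-\theta)$ is an $\mathcal N(0,\I^{-1})$ variable plus $\beta(\theta)L_T$ (Theorem \ref{cont}). To remove the shift, put $\psi_N=P_{\lfloor N^{1/10}\rfloor}1$ and $\chi_j=\mathbf 1\{a+\min_xP_NX_{t_j}(x)\le N^{-1/4}\}$, and define
\[
\hat L_N=\sum_{j<n}\chi_j\langle X_{t_{j+1}}-X_{t_j},\psi_N\rangle,\qquad
\theta_N^*=\tilde\theta_N-N^{-3/2}\beta(\tilde\theta_N\vee0)\hat L_N.
\]
This estimator has a centered normal limit (Theorem \ref{disc}). Our main result is that it is efficient among all estimators based on the sampled modes (Theorem \ref{lan}). On the other hand, the path of $L$ alone determines $\theta$ exactly on $\{L_T>0\}$ (Theorem \ref{reg}). Girsanov's theorem rules this out for the scalar process.

Section \ref{sec2} collects the tools, and Section \ref{sec3} states and proves the four theorems. Section \ref{sec4} evaluates the size of the bias. Section \ref{sec5} lists what remains open.

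\section{Preliminaries}\label{sec2}
We write $\|\cdot\|$ for the norm of $H$ and $\toP$ for convergence in probability. The symbol $\Rightarrow$ denotes convergence in law, stably with respect to $\sigma(X,\eta)$. We write $\xi_N\prec x_N$ if $\xi_N=O_P(N^\varepsilon x_N)$ for every $\varepsilon>0$, and ``w.h.p.'' means with probability tending to one. Put
\[
K=\{v\in C[0,1]:v(0)=v(1)=0,\ v\ge-a\},\quad m_t=a+\min_xX_t(x),\quad \alpha=a\sqrt{2\theta}.
\]
The solution started at $v\in K$ has law $\PP_v$. All Bessel processes and bridges have dimension three.

We use the following results of \cite{NP} and \cite{Z02}; see also \citet[Chapters 5 and 6]{Z17}. They are stated there for a fixed diffusivity. The general case follows because $\sqrt{2\theta}X_{t/2\theta}$ solves \eqref{spde} with parameters $(1/2,\alpha)$ in place of $(\theta,a)$.
\begin{enumerate}[(F1)]
\item Equation \eqref{spde} has a pathwise unique solution. It is a deterministic, nonanticipating function of the solution of the equation without reflection. This also holds for $a=0$.
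\item Let $\gamma_\theta$ be the law of a Brownian bridge divided by $\sqrt{2\theta}$. The solution is a strong Feller diffusion, reversible for $\mu_\theta=\gamma_\theta(\,\cdot\mid K)$, with Dirichlet form $\frac12\int\|\nabla F\|^2\dd\mu_\theta$. Under $\mu_\theta$, $\sqrt{2\theta}(a+v)$ is a Bessel bridge from $\alpha$ to $\alpha$.
\item Under $\mathbf P^r$, let $\sqrt{2\theta}(a+v)$ consist of independent Bessel bridges from $\alpha$ to $0$ on $[0,r]$ and from $0$ to $\alpha$ on $[r,1]$. For measurable $G\ge0$,
\begin{equation}\label{revuz}
\E\int G(t,X_t,r)\,\eta(\dd t,\dd r)=\int_0^T\!\!\int G(t,v,r)\,\nu(\dd v,\dd r)\,\dd t,
\end{equation}
where
\[
\nu(\dd v,\dd r)=\frac{\sqrt{2\theta}\,\alpha^2e^{-\alpha^2/(2r(1-r))}}{(1-e^{-2\alpha^2})\sqrt{2\pi r^3(1-r)^3}}\,\mathbf P^r(\dd v)\,\dd r .
\]
\end{enumerate}

Since $\gamma_\theta(\min v\ge-y)=1-e^{-4\theta y^2}$, we have
\begin{equation}\label{min}
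\mu_\theta\le C\gamma_\theta,\qquad \PP(m_t\le y)\le Cy .
\end{equation}
The measure $\mu_\theta$ has full support in $K$. By the strong Feller property, $\PP_v(X_t\in\cdot)\ll\mu_\theta$ for all $v\in K$ and $t>0$. For a polynomial $F$ in finitely many linear functionals on $H$, the decomposition of \cite{LZ} reads
\begin{equation}\label{lz}
F(X_t)-F(X_s)=\tfrac12(M^F_t-M^F_s)-\tfrac12(\hat M^F_{T-s}-\hat M^F_{T-t}).
\end{equation}
Here $M^F$ is a continuous martingale with bracket $\int\|\nabla F(X_t)\|^2\dd t$, and $\hat M^F$ is its counterpart for the reversed process.

We use the maximum principle in the following form. A continuous function is nonpositive if it is so on the parabolic boundary and is a distributional subsolution of the heat equation where it is positive.

For $\kappa\in(0,1/2)$ let $J=[\kappa,1-\kappa]$ and $A_t=\eta([0,t]\times J)$, and let $\nu_J$ be the restriction of $\nu$ to $r\in J$. Since $a>0$, the contact set stays away from $x=0,1$. Hence
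\begin{equation}\label{loc}
\lim_{\kappa\to0}\PP(A_T=L_T)=1 .
\end{equation}
If $Z$ is the stochastic convolution, the maximum principle gives $\sup|X|\le\|X_0\|_\infty+2\sup|Z|$. By \eqref{modes} with $k=1$, $A_T$ therefore has all moments, under $\PP$ and under each $\PP_v$.

Part a of the first lemma is known \citep[cf.][]{DZ}. We include the short proof for the uniformity in $\theta$.

\begin{lem}\label{regular}
For $\varepsilon\in(0,1/50)$ there is a random variable $\Lambda\ge1$, tight uniformly for $\theta$ in compact subsets of $(0,\infty)$, such that
\begin{enumerate}[a.]
\item $|X_t(x)-X_s(x')|\le\Lambda(|t-s|^{1/2}+|x-x'|)^{1/2-\varepsilon}$ for all $s,t,x,x'$;
\item $\mathrm{Leb}\{x:a+X_t(x)\le y\}\le\Lambda y^{2-\varepsilon}$ for all $t\le T$ and $y>0$.
\end{enumerate}
\end{lem}
\pf{Lemma \ref{regular}}
By \eqref{min}, space increments have $L^p$ norm at most $C_p|x-x'|^{1/2}$. By \eqref{lz}, $\langle X_t-X_s,\phi\rangle$ has $L^p$ norm at most $C_p\|\phi\||t-s|^{1/2}$. Take for $\phi$ the uniform density on an interval of length $|t-s|^{1/2}\wedge1$ containing $x$. This bounds time increments by $C_p|t-s|^{1/4}$, and Kolmogorov's criterion gives a.

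Each half of a Bessel bridge has a bounded density with respect to a Bessel process. The total time that the latter spends below $y$ has $L^p$ norm at most $C_py^2$. Thus
\[
\PP\big(\mathrm{Leb}\{a+X_t\le2y\}>cy^{2-\varepsilon}\big)\le C_pc^{-p}y^{p\varepsilon}.
\]
Take $p>5/\varepsilon$, and sum over dyadic $y\le1$ and over a time grid of mesh $y^5$. Between grid times the field moves by at most $\Lambda y^{1.2}$. This gives b after enlarging $\Lambda$.
\eop

The Lebesgue constants of Fourier series are $O(\log N)$. Hence part a and Jackson's theorem imply
\begin{equation}\label{jackson}
\sup_t\|Q_NX_t\|_\infty\prec N^{-1/2},\qquad \sup_t\|Q_NX_t\|_{C^{1/2-\varepsilon}}\prec1 .
\end{equation}

The next lemma replaces the ergodic theorem on a fixed time interval. It turns weak convergence under $\nu$ into strong convergence along the regulator.

\begin{lem}\label{avg}
If $G_i$ converges weakly in $L^2(\dd t\otimes\nu_J)$ to a constant $c$, then
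\[
\int_0^T\!\!\int_JG_i(t,X_t,r)\,\eta(\dd t,\dd r)\longrightarrow cA_T\quad\text{in }L^1(\PP).
\]
\end{lem}
\pf{Lemma \ref{avg}}
We may take $c=0$. Suppose first that $|G_i|\le1$, and put
\[
H_i(s,v)=\E_v\int_0^{T-s}\!\!\int_JG_i(s+t,X_t,r)\,\eta(\dd t,\dd r).
\]
For fixed $(s,v)$ this is the integral of $G_i$ against a finite measure. That measure is absolutely continuous with respect to $\dd t\otimes\nu_J$. Indeed, this holds for its part $t>\varepsilon$ by \eqref{revuz} and $\PP_v(X_\varepsilon\in\cdot)\ll\mu_\theta$, and $\eta$ does not charge $t=0$. So $H_i\to0$ pointwise.

By the strong Markov property, the second moment of the integral in the lemma is at most $2\E\int_0^T|H_i(s,X_s)|\dd A_s$. This tends to zero by dominated convergence, because $|H_i(s,v)|\le\E_vA_{T-s}$ and $2\E\int_0^T\E_{X_s}[A_{T-s}]\dd A_s=\E A_T^2<\infty$.

In general, $G_i$ is bounded in $L^2$, so $G_i^y=G_i\mathbf 1\{|G_i|\le y\}$ is within $C/y$ of $G_i$ in $L^1$. Every subsequence has a further subsequence along which $G_i^y$ has a weak limit $G^y$. This limit satisfies $|G^y|\le y$ and $\|G^y\|_{L^1}\le C/y$. Apply the first part to $(G_i^y-G^y)/2y$, bound the rest by \eqref{revuz}, and let $y\to\infty$.
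\eop

Let $(R_y)_{y\in\mathbb R}$ consist of two independent Bessel processes started at $0$, and put $R^r_y=\sqrt{2\theta}(a+v(r+y))$. Under $\mathbf P^r$, the law of $R^r$ on $\{y:\kappa/2\le r+y\le1-\kappa/2\}$ has a density with respect to that of $R$. The density is bounded uniformly in $r\in J$.

\begin{lem}\label{germ}
Let $\xi_i$ be functionals of a path on $[-\kappa/2,\kappa/2]$ such that $\xi_i(R)$ is bounded in $L^2$ and $\E\xi_i(R)\to c$. Suppose that, for each $y>0$, $\xi_i(R)$ is within $o(1)$ in $L^1$ of a function of $R|_{[-y,y]}$. Then $\xi_i(R^r)\to c$ weakly in $L^2(\mathbf P^r)$ for every $r\in J$.
\end{lem}
\pf{Lemma \ref{germ}}
Every weak limit point of $\xi_i(R)$ is measurable with respect to the germ $\sigma$-field at $0$. By Blumenthal's law it equals $c$. The bounded density transfers the convergence to $R^r$.
\eop

\section{Asymptotic behavior of the least squares estimators}\label{sec3}
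By \eqref{modes}, the continuous-type estimators can be written as
\begin{equation}\label{alt}
\hat\theta_N^\eta=\theta-\frac{M_N}{I_N},\qquad \hat\theta_N=\theta-\frac{M_N+B_N}{I_N},
\end{equation}
where $M_N=\sum_{k\le N}\lambda_k\int_0^TX^k\dd W^k$ and $B_N=\sum_{k\le N}\lambda_k\int_0^TX^k\dd\eta^k$.

The first theorem gives their limit laws. Throughout, $\xi$ is a standard normal variable independent of $(X,\eta)$.

\begin{thm}\label{cont}
As $N\to\infty$,
\[
N^{3/2}(\hat\theta_N^\eta-\theta)\Rightarrow\I^{-1/2}\xi,\qquad
N^{3/2}(\hat\theta_N-\hat\theta_N^\eta)\toP\beta(\theta)L_T .
\]
In particular, $N^{3/2}(\hat\theta_N-\theta)\Rightarrow\I^{-1/2}\xi+\beta(\theta)L_T$.
\end{thm}
\pf{Theorem \ref{cont}}
Under $\gamma_\theta$ the modes are independent with variances $1/(2\theta\lambda_k)$. So $N^{-3}\|\Delta P_Nv\|^2\to\pi^2/(6\theta)$ in $L^2(\gamma_\theta)$, and also in $L^2(\mu_\theta)$ by \eqref{min}. Hence $N^{-3/2}M_N$, viewed as a martingale in time, has bracket converging to $\pi^2t/(6\theta)$. Its covariation with each fixed $W^k$ tends to zero. Since $(X,\eta)$ is a function of $(X_0,W)$, the martingale central limit theorem gives
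\begin{equation}\label{clt}
N^{-3}I_N\toP\I,\qquad -N^{-3/2}M_N\Rightarrow\I^{1/2}\xi .
\end{equation}

Next, $N^{-3/2}B_N=\int G_N(X_t,r)\,\eta(\dd t,\dd r)$, where
\begin{align*}
G_N(v,r)&=N^{-3/2}\sum_{k\le N}\lambda_k\langle v,e_k\rangle e_k(r)\\
&=N^{-3/2}\int_0^1\big(D_N(x+r)-D_N(x-r)\big)\dd v(x)
\end{align*}
and $D_N(y)=\sum_{k\le N}k\pi\sin(k\pi y)$. Summation by parts shows that
\begin{equation}\label{kernel}
|D_N(y)|\le C\min\{N^2,\ N/\mathrm{dist}(y,2\mathbb Z)\}.
\end{equation}

Let $r\in J$. On each side of $r$, the path $R^r$ is the norm of a three-dimensional Brownian bridge of some length $l$. By It\^o's formula it is a Brownian motion plus a drift whose $L^2$ norm at $y$ is at most $C(y(l-y))^{-1/2}$. Thus $\int f\,\dd v$ has $L^2(\mathbf P^r)$ norm at most $C\|f\|_\infty$ for deterministic $f$. By \eqref{kernel}, up to an error $O(N^{-1/2})$ in $L^2(\mathbf P^r)$,
\[
G_N=-\frac{\xi_N^+(R^r)+\xi_N^-(R^r)}{\sqrt{2\theta}},\qquad
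\xi_N^\pm(R)=N^{-3/2}\int_0^{\kappa/2}D_N(y)\,\dd R_{\pm y}.
\]

Now $\dd R_y=\dd B_y+R_y^{-1}\dd y$ for a Brownian motion $B$, with $\E R_y^{-2}=1/y$ and $\E R_y^{-1}=\sqrt{2/(\pi y)}$. By \eqref{kernel}, $\xi_N^\pm(R)$ is bounded in $L^2$, and the part of the integral over $y>y_0$ tends to zero in $L^2$ for every $y_0>0$. Since $\int_0^\infty y^{-1/2}\sin y\,\dd y=\sqrt{\pi/2}$,
\[
\E\xi_N^\pm(R)=N^{-3/2}\sum_{k\le N}\big(\sqrt{k\pi}+O(1)\big)\longrightarrow\tfrac23\sqrt\pi .
\]
All the bounds are uniform in $r\in J$. By Lemma \ref{germ}, $G_N$ converges weakly in $L^2(\nu_J)$ to $-\frac23\sqrt{2\pi/\theta}=-\I\beta(\theta)$. Lemma \ref{avg} and \eqref{loc} give $N^{-3/2}B_N\toP-\I\beta(\theta)L_T$. With \eqref{alt} and \eqref{clt}, this proves the theorem.
\eop

The second theorem treats sampled modes. From now on $n=n_N$, except in Theorem \ref{reg}.

\begin{thm}\label{disc}
Assume that $n/N^2\to\infty$. Then $N^{3/2}(\tilde\theta_N-\hat\theta_N)\toP0$ and $\hat L_N\toP L_T$. Consequently,
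\begin{equation}\label{linear}
N^{3/2}(\theta_N^*-\theta)=-\I^{-1}N^{-3/2}M_N+o_P(1)\Rightarrow\I^{-1/2}\xi .
\end{equation}
\end{thm}
\pf{Theorem \ref{disc}}
Let $F(v)=\|\Delta P_Nv\|^2$ and $\tilde I_N=h\sum_{j<n}F(X_{t_j})$. It\^o's formula gives $\tilde\theta_N\tilde I_N=\hat\theta_NI_N$. As in \cite{AC}, reversibility controls the Riemann sum. By \eqref{lz}, $I_N-\tilde I_N$ is the sum of a forward and a backward martingale integral, with deterministic integrands bounded by $h$. Therefore
\[
\E(I_N-\tilde I_N)^2\le Ch^2\int\|\nabla F\|^2\dd\mu_\theta\le Ch^2\sum_{k\le N}\lambda_k^3=o(N^3).
\]
The first claim follows from this and \eqref{clt}.

By Lemma \ref{regular} and \eqref{jackson}, w.h.p.\ every interval $[t_j,t_{j+1}]$ charged by $\eta$ has $\chi_j=1$, and $\chi_j=1$ implies $m_{t_j}\le2N^{-1/4}$. By \eqref{min}, $h\sum\chi_j=O_P(N^{-1/4})$. Thus, w.h.p.,
\[
\hat L_N=\int\psi_N\dd\eta+\sum_{j<n}\chi_j\int_{t_j}^{t_{j+1}}\big(\theta\langle X_t,\psi_N''\rangle\dd t+\langle\psi_N,\dd W_t\rangle\big).
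\]
The first term tends to $L_T$, because $\psi_N\to1$ locally uniformly in $(0,1)$. The drift term is $O_P(N^{1/5-1/4})$, because $\|\psi_N''\|\le\pi^2N^{1/5}$. The martingale has bracket at most $h\sum\chi_j$. So $\hat L_N\toP L_T$, and Theorem \ref{cont} gives \eqref{linear}.
\eop

We turn to efficiency. Let $\mathsf P^N_\theta$ be the law of the data $(P_NX_{t_j})_{0\le j\le n}$. No formula for the likelihood is available, since $\eta$ couples the observed modes to all the others. Passing to the full field does not help, since its laws are mutually singular.

\begin{thm}\label{lan}
Assume that $n/N^2\to\infty$ and $n\le N^{4-\varepsilon_0}$ for some $\varepsilon_0>0$. Let $\theta'=\theta+\vartheta_NN^{-3/2}$ with $\vartheta_N\to\vartheta\in\mathbb R$. Then, under $\mathsf P_\theta^N$,
\[
\log\frac{\dd\mathsf P^N_{\theta'}}{\dd\mathsf P^N_\theta}=\vartheta S_N-\frac{\vartheta^2}{2}\I+o_P(1),\qquad S_N=\I N^{3/2}(\theta_N^*-\theta)\Rightarrow\I^{1/2}\xi .
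\]
Hence $\theta_N^*$ is regular and asymptotically efficient, and all estimators $\bar\theta_N$ based on these data satisfy
\[
\lim_{c\to\infty}\liminf_{N\to\infty}\sup_{|\theta'-\theta|\le cN^{-3/2}}N^3\,\E_{\theta'}(\bar\theta_N-\theta')^2\ge\frac{6\theta}{\pi^2T}.
\]
\end{thm}
\pf{Theorem \ref{lan}}
We shift the noise so that the solution with parameter $\theta'$ produces exactly the same data as $X$. This is a coupling by change of measure, in the spirit of \cite{ATW}. The main point is to repair the observed modes with a function that vanishes near the contact set, so that the repair leaves the regulator unchanged. Put $\delta=\theta'-\theta$.

\step{Step 1: a nearby solution.}
Let $\Psi v=P_Nv+\sqrt{\theta/\theta'}\,Q_Nv$. Set $Y_0=\Psi X_0$ if this lies in $K$, and $Y_0=X_0$ otherwise. The image of $\gamma_\theta$ under $\Psi$ differs from $\gamma_{\theta'}$ only in $N$ variances, so their total variation distance is $O(\sqrt N|\delta|)$. Also $\gamma_\theta(K\,\triangle\,\Psi^{-1}K)\to0$, because $\|\Psi v-v\|_\infty\to0$ in probability and $\min v$ has a continuous law. So the law of $Y_0$ is within $o(1)$ of $\mu_{\theta'}$ in total variation.

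Let $g^0=-\delta\Delta P_NX$. Let $(Y,\eta')$ solve \eqref{spde} with parameter $\theta'$, initial value $Y_0$ and noise $W+\int g^0\dd t$. Then $Y-X=z+\rho$, where
\[
z_t=e^{\theta't\Delta}(Y_0-X_0)+\delta\int_0^t\Delta e^{\theta'(t-s)\Delta}Q_NX_s\,\dd s
\]
and
\begin{equation}\label{rho}
(\partial_t-\theta'\Delta)\rho=\eta'-\eta,
\end{equation}
with zero initial and boundary values. Recall the heat kernel bound
\[
\|\Delta e^{\theta's\Delta}f\|_\infty\le C\min\{s^{-1}\|f\|_\infty,\ s^{-3/4-\varepsilon/2}\|f\|_{C^{1/2-\varepsilon}}\}.
\]
Split the integral defining $z$ at $t-s=N^{-2}$ and use \eqref{jackson}. This shows that $z$ is continuous and
\begin{equation}\label{zbar}
\bar z:=\sup|z|\prec|\delta|N^{-1/2}\prec N^{-2}.
\end{equation}
Where $\rho>\bar z$ we have $Y>X\ge-a$, so $\eta'$ vanishes there. The maximum principle gives $\rho\le\bar z$, and in the same way $\rho\ge-\bar z$. Since $P_Nz=0$, the mismatch of the observed modes is $p=P_N(Y-X)=P_N\rho$. It satisfies $\|p\|\le\bar z$ and
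\begin{equation}\label{p}
\dd p=\theta'\Delta p\,\dd t+\dd q,\qquad q_t=\sum_{k\le N}e_k\int_0^t\!\!\int_0^1e_k\,\dd(\eta'-\eta).
\end{equation}

\step{Step 2: the repair.}
For $t\in[t_j,t_{j+1})$ define
\[
b_t=-\frac{t_{j+1}-t}{h}\,p_{t_j}-\int_{t_j}^t\frac{t_{j+1}-t}{(t_{j+1}-s)^2}\,p_s\,\dd s .
\]
Thus $-b_t$ is an average of $p$ over $[t_j,t]$. The process $b$ is adapted and absolutely continuous, it equals $-p$ at all grid times, and
\begin{equation}\label{bdot}
\dot b_t=-\int_{t_j}^t\frac{\dd p_s}{t_{j+1}-s}.
\end{equation}

Let $d=N^{-0.51}$ and $\ell=N^{-1.03}$. Extend $X$ by $X_0$ for $t<0$ and by $0$ for $x\notin[0,1]$. With a smooth probability density $\varphi$ supported in $(0,1)\times(-1,1)$, put
\[
\zeta_t(x)=\iint\varphi(s,y)\,\mathbf 1\{a+X_{t-\ell^2s}(x-\ell y)\le2d\}\,\dd s\,\dd y .
\]
This cutoff is adapted and smooth, with $|\partial_x\zeta|\le C\ell^{-1}$ and $|\partial_t\zeta|+|\Delta\zeta|\le C\ell^{-2}$. Let $\omega_t$ be the largest oscillation of $X$ on a box $[t-\ell^2,t]\times[x-\ell,x+\ell]$. If $\omega_t\le d$, then
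\begin{equation}\label{cut}
\mathbf 1\{a+X_t\le d\}\le\zeta_t\le\mathbf 1\{a+X_t\le3d\}.
\end{equation}

On $P_NH$ we have $\|f\|_\infty^2\le2N\|f\|^2$. So the operator $\mathcal T_t=P_N(1-\zeta_t)P_N$ is at least $1/2$ on $P_NH$ as long as $\int_0^1\zeta_t\le1/(4N)$. Up to that time define
\[
w=(1-\zeta)\mathcal T^{-1}b,\qquad g^1=(\partial_t-\theta'\Delta)w,
\]
with $w_0=0$. Since $N\le\ell^{-1}$,
\begin{equation}\label{w}
P_Nw=b,\qquad\|w\|_\infty\le C\sqrt N\bar z,\qquad\|g^1\|\le C(\|\dot b\|+\ell^{-2}\bar z).
\end{equation}

Let $\varsigma$ be the minimum of $T$ and the first time at which one of the following inequalities fails:
\begin{equation}\label{stop}
\begin{gathered}
\omega_t<d,\qquad\int_0^1\zeta_t<\frac1{4N},\qquad\|Y_t-X_t\|_\infty+\|w_t\|_\infty<d,\\
\int_0^t\|g^0\|^2\dd s<\vartheta^2\I+1,\qquad\int_0^t\|g^1\|^2\dd s<1 .
\end{gathered}
\end{equation}
Put $g=(g^0+g^1)\mathbf 1_{[0,\varsigma)}$. Let $X'$ solve \eqref{spde} on $[0,T]$ with parameter $\theta'$, initial value $Y_0$ and noise $W+\int g\,\dd t$.

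Before $\varsigma$, we have $w=0$ where $a+X\le d$, while both $Y$ and $Y+w$ exceed $-a$ where $a+X>d$. Hence $Y+w\ge-a$, and $\eta'$ is carried by $\{Y+w=-a\}$. By uniqueness, $X'=Y+w$ on $[0,\varsigma]$, with regulator $\eta'$. In particular,
\begin{equation}\label{match}
P_NX'_{t_j}=P_NX_{t_j}\quad\text{whenever }t_j\le\varsigma .
\end{equation}

Let $\mathcal Z=\exp(-\int\langle g,\dd W\rangle-\frac12\int\|g\|^2\dd t)$ and $\mathbb Q=\mathcal Z\cdot\PP$. The energy of $g$ is bounded, so $\mathcal Z$ and $1/\mathcal Z$ are bounded in $L^2$. Thus $\PP$ and $\mathbb Q$ are mutually contiguous. By Girsanov's theorem, the law of $X'$ under $\mathbb Q$ is within $o(1)$ in total variation of the stationary law with parameter $\theta'$. Bounds in probability derived from Lemma \ref{regular} and \eqref{min} therefore hold under $\PP$ for $X'$ and $m'=a+\min_xX'$ as well. We use one $\Lambda$ for both fields.

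\step{Step 3: the cost of the repair.}
We claim that
\begin{equation}\label{cost}
\int_0^\varsigma\|g^1\|^2\dd t\toP0 .
\end{equation}
Let $T_j=[t_j,t_{j+1}]\cap[0,\varsigma]$. Split $\dot b=\dot b^{(1)}+\dot b^{(2)}$ in \eqref{bdot} according to the two terms of \eqref{p}. The function $\log(h/(t_{j+1}-t))$ has square integral $2h$ on $[t_j,t_{j+1}]$, so
\[
\int_{T_j}\|\dot b^{(1)}\|^2\dd t\le Ch\sup_{T_j}\|\Delta p\|^2 .
\]

Consider first the intervals with $m_{t_j}>N^{-1/4}$. By Lemma \ref{regular} and \eqref{zbar}, w.h.p.\ we have $m_t>3d>2\bar z$ on $[(t_j-N^{-3/2})^+,t_{j+1}]$ for all such $j$. There $q$ is constant and $p$ follows the heat flow, and we recall that $p_0=0$. It follows that
\[
\|\Delta p\|+\|\Delta b\|\le CN^{3/2}\bar z\prec N^{-1/2}\quad\text{on }T_j .
\]
Moreover $\zeta=0$ on $T_j$, so $g^1=\dot b^{(1)}-\theta'\Delta b$. These intervals contribute $\prec N^{-1}$ to \eqref{cost}.

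The other intervals have total length $O_P(N^{-1/4})$ by \eqref{min}. On them we use \eqref{w} and $\|\Delta p\|+\ell^{-2}\bar z\prec N^{0.06}$. Apart from $\dot b^{(2)}$, they contribute $\prec N^{0.12-0.25}$.

It remains to treat $\dot b^{(2)}$, which vanishes on $T_j$ unless $\eta+\eta'$ charges $T_j$. In that case $m_{t_j}\wedge m'_{t_j}\le\Lambda h^{1/4-\varepsilon/2}$. By \eqref{min}, the number of such intervals is $\prec n^{3/4}$.

Let $s<t$ lie in $T_j$, and put $\tau=t-s\le N^{-2}$. Let $E$ be the set of points $x$ at which $X$ or $X'$ touches the barrier during $[s,t]$. Choose a smooth $\psi$ that equals $1$ on $E$, is supported within $\sqrt\tau$ of $E$, and satisfies $|\psi^{(i)}|\le C\tau^{-i/2}$ for $i\le2$. By Lemma \ref{regular}a, $a+X_s\wedge X'_s\le2\Lambda\tau^{1/4-\varepsilon/2}$ on its support. By Lemma \ref{regular}b, the support has measure at most $C\Lambda^3\tau^{1/2-2\varepsilon}$.

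For $\phi\in P_NH$ with $\|\phi\|=1$, we have $|\phi\psi|+\tau|(\phi\psi)''|\le C\sqrt N$. Testing \eqref{rho} with $\phi\psi$ gives
\[
\langle q_t-q_s,\phi\rangle=\langle\rho_t-\rho_s,\phi\psi\rangle-\theta'\int_s^t\langle\rho_u,(\phi\psi)''\rangle\dd u .
\]
Hence $\|q_t-q_s\|\le C\Lambda^3\sqrt N\bar z\,(t-s)^{1/2-2\varepsilon}$. Integration by parts yields
\begin{align*}
\|\dot b^{(2)}_t\|&=\Big\|\frac{q_t-q_{t_j}}h+\int_{t_j}^t\frac{q_t-q_s}{(t_{j+1}-s)^2}\dd s\Big\|\\
&\le C\Lambda^3\sqrt N\bar z\,(t_{j+1}-t)^{-1/2-2\varepsilon}.
\end{align*}

Since $nN^{-4}\to0$, w.h.p.\ $m_{t_j}\wedge m'_{t_j}>N^{-4}$ for all $j$. By Lemma \ref{regular}a, w.h.p.\ neither field then touches the barrier within time $N^{-20}$ of a grid point. So $\dot b^{(2)}$ is constant on $T_j\cap[t_{j+1}-N^{-20},t_{j+1})$, and
\[
\max_j\int_{T_j}\|\dot b^{(2)}\|^2\dd t\le C\Lambda^6N^{1+80\varepsilon}\bar z^2 .
\]
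As $\varepsilon$ is arbitrary, the total contribution of $\dot b^{(2)}$ is $\prec n^{3/4}N^{-3}\le N^{-3\varepsilon_0/4}$. This proves \eqref{cost}.

\step{Step 4: the likelihood ratio.}
By Lemma \ref{regular} and \eqref{cut}, $\sup_t\omega_t\prec N^{-0.515}$ and $\sup_t\int_0^1\zeta_t\prec N^{-1.02}$. By \eqref{zbar} and \eqref{w}, $\sup|Y-X|+\sup|w|\prec N^{-3/2}$. Also $\int_0^T\|g^0\|^2\dd t=\delta^2I_N\toP\vartheta^2\I$. With \eqref{cost}, this shows that $\varsigma=T$ w.h.p.\ under $\PP$, and hence under $\mathbb Q$.

By \eqref{match}, $\mathsf P^N_{\theta'}$ is within $o(1)$ in total variation of the law of the data of $X$ under $\mathbb Q$. So $\dd\mathsf P^N_{\theta'}/\dd\mathsf P^N_\theta$ is within $o(1)$ in $L^1$ of $\E[\mathcal Z\mid\text{data}]$. By \eqref{cost} and \eqref{linear},
\[
\log\mathcal Z=-\delta M_N-\tfrac12\delta^2I_N+o_P(1)=\log\mathcal Z^*+o_P(1),\qquad\mathcal Z^*=e^{\vartheta S_N-\vartheta^2\I/2}.
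\]
The variable $\mathcal Z^*$ is a function of the data, and $\mathcal Z$ is bounded in $L^2$. Thus, for every $y>0$,
\[
\E\big|\mathcal Z-\E[\mathcal Z\mid\text{data}]\big|\le2\E|\mathcal Z-\mathcal Z^*\wedge y|\le o(1)+C/y .
\]
Since $\log\mathcal Z^*$ is tight, the expansion follows. Le Cam's third lemma gives the regularity of $\theta_N^*$. The convolution theorem and the local asymptotic minimax theorem \citep[Chapter 8]{vdV} give the remaining claims.
\eop

The last theorem concerns the increments $\vartriangle_jL=L_{t_{j+1}}-L_{t_j}$, whose scalar analogues enter the discrete contrast of \cite{HZ}. Here no observation of $X$ is needed.

\begin{thm}\label{reg}
There is a universal constant $c_*\in(0,\infty)$ such that, as $n\to\infty$,
\[
h^{-3/4}\sum_{j<n}(\vartriangle_jL)^2\toP c_*(2\theta)^{1/4}L_T .
\]
Hence, on the event $\{L_T>0\}$, which has positive probability for every $T>0$,
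\[
\frac1{2h^3}\bigg(\frac{\sum_{j<n}(\vartriangle_jL)^2}{c_*L_T}\bigg)^4\toP\theta .
\]
\end{thm}
\pf{Theorem \ref{reg}}
The scaling of Section \ref{sec2} multiplies time by $2\theta$ and $L$ by $\sqrt{2\theta}$. So we may take $\theta=1/2$. By \eqref{loc} we may replace $L$ by $A$. Put $U_t(v)=\E_vA_t$, and let $t$ be small.

\step{Step 1: the mass of a cell.}
Under $\PP_v$ write $X_s=e^{s\Delta/2}v+Z_s+V_s$. Here $Z$ is the stochastic convolution, $V\ge0$, and $(\partial_s-\frac12\Delta)V=\eta$. For $x_0\in J$ let
\[
\Gamma=\sup_{s\le t,\ x}\frac{|Z_s(x)|}{t^{1/4}\cosh((x-x_0)/\sqrt t)} .
\]
We have $Z_0=0$ and $\E|Z_s(x)-Z_{s'}(x')|^2\le C(|s-s'|^{1/2}+|x-x'|)$. The inequalities of Dudley and Borell, summed over intervals of length $\sqrt t$, give $\PP(\Gamma>y)\le Ce^{-cy^2}$ uniformly in $t$ and $x_0$.

Since $e^{s\Delta/2}v\ge-a$, the measure $\eta$ vanishes where $V>|Z|$. The maximum principle gives
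\begin{equation}\label{V}
V_s(x)\le\Gamma t^{1/4}e^{s/2t}\cosh((x-x_0)/\sqrt t),\qquad s\le t .
\end{equation}
Test the equation for $V$ with a bump function of width $\sqrt t$. This shows that the cell $[0,t]\times[x_0,x_0+\sqrt t]$ has mass at most $C\Gamma t^{3/4}$.

Let $d(x_0)=t^{-1/4}\min_{|x-x_0|\le2\sqrt t}(a+v(x))$. In the cell,
\[
a+e^{s\Delta/2}v\ge e^{s\Delta/2}(a+v)\ge ct^{1/4}d(x_0).
\]
So the cell has no mass unless $\Gamma\ge c'd(x_0)$. Cover $J$ by consecutive cells with left ends $x_i$, and put $\Xi=\sum_ie^{-d(x_i)}$. Summing over the cells gives
\begin{equation}\label{cells}
(\E_vA_t^4)^{1/4}\le Ct^{3/4}\,\Xi,\qquad\PP_v(A_t>0)\le C\,\Xi .
\end{equation}

A Bessel process $R$ with any starting point is the norm of a three-dimensional Brownian motion. Therefore
\[
\E\exp\big(-\min_{[y,y+4]}R\big)\le C(1+y)^{-3/2}.
\]
Consider the sum of these exponentials along a grid of step one. Its terms are at most $1$, and by the Markov property its conditional expected remainders are bounded. By Garsia's energy inequality, its moments of all orders are bounded.

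By scaling and the bounded densities of the bridges, $\Xi$ has bounded moments under $\mu_{1/2}$ and under $\mathbf P^r$, $r\in J$. Under $\mu_{1/2}$ each term has mean $O(t^{3/4})$, since $x_i\ge\kappa$, and so $\E\Xi\le Ct^{1/4}$. We conclude that
\begin{equation}\label{mom}
\E A_t^4\le Ct^3,\qquad\PP(A_t>0)\le Ct^{1/4},\qquad\int U_t^2\,\dd\nu_J\le Ct^{3/2}.
\end{equation}
Moreover, if $X_0$ has law $\mathbf P^r$, the cells farther than $l\sqrt t$ from $r$ have expected total mass at most $Cl^{-1/2}t^{3/4}$.

\step{Step 2: the limit at a contact point.}
We show that $t^{-3/4}U_t$ converges weakly in $L^2(\nu_J)$ to a universal constant. Fix $r$ in the interior of $J$ and a large $l$, and let $X_0$ have law $\mathbf P^r$. The field
\[
u_s(y)=t^{-1/4}\big(a+X_{ts}(r+\sqrt t\,y)\big),\qquad s\le1,
\]
solves the reflected equation with barrier $0$. Its regulator $\eta^u$ is the rescaled measure $t^{-3/4}\eta$. Let $(u^l,\eta^{(l)})$ solve the same equation on $[-2l,2l]$, with the same noise, zero boundary values and initial value $u_0(y)\min\{1,2-|y|/l\}$.

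The variable $\sup_yu_0(y)/(1+|y|)$ has bounded mean. Together with \eqref{V}, this gives $\E\sup_su_s(\pm l)\le Cl$ for small $t$. Also $u^l$ is at most its initial supremum plus twice the supremum of the modulus of its stochastic convolution, so $\E\sup u^l\le Cl$.

On $[-l,l]$ the two fields have the same initial value, and each of $\pm(u-u^l)$ is a subsolution where it is positive. Comparison with a multiple of $e^{s/2}\cosh y/\cosh l$ gives
\[
\E\sup_{s\le1,\ |y|\le l/2}|u-u^l|\le Cle^{-l/2}.
\]

Fix a smooth $\phi$ with $\mathbf 1_{[-1/4,1/4]}\le\phi\le\mathbf 1_{[-1/2,1/2]}$, and put
\[
F_l(u_0)=\E\Big[\int_0^1\!\!\int\phi(y/l)\,\eta^{(l)}(\dd s,\dd y)\,\Big|\,u_0\Big].
\]
The functional $F_l$ does not depend on $t$, $r$, $J$ or $a$. It involves only $u_0|_{[-2l,2l]}$ and grows at most linearly in the supremum norm. Test the equation for $u-u^l$ with $\phi(y/l)$, and use the last bound of Step 1. We get
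\[
\limsup_{t\to0}\mathbf E^r\big|t^{-3/4}U_t-F_l(u_0)\big|\le Cl^2e^{-l/2}+Cl^{-1/2}.
\]
By Brownian scaling and Lemma \ref{germ}, $F_l(u_0)\to c_l:=\E F_l(R)$ weakly as $t\to0$. It follows that $c_l$ has a finite limit $c_\infty$ as $l\to\infty$, and that $t^{-3/4}U_t\to c_\infty$ weakly in $L^2(\mathbf P^r)$. The bounds of Step 1 are uniform in $r\in J$, so the convergence also holds weakly in $L^2(\nu_J)$.

\step{Step 3: summation.}
We have $(\vartriangle_jA)^2=2\int_{t_j}^{t_{j+1}}(A_{t_{j+1}}-A_s)\dd A_s$. Put
\[
\Theta_j=2\int_{t_j}^{t_{j+1}}U_{t_{j+1}-s}(X_s)\,\dd A_s .
\]
By the strong Markov property, the variables $(\vartriangle_jA)^2-\Theta_j$ are martingale differences. Since $U_{t_{j+1}-s}(X_s)\le\E[\vartriangle_jA\mid\mathcal F_s]$, Doob's inequality and \eqref{mom} bound their second moments by $Ch^3$. Thus
\[
\E\Big(h^{-3/4}\sum_{j<n}\big((\vartriangle_jA)^2-\Theta_j\big)\Big)^2\le Ch^{1/2}.
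\]

Next, $h^{-3/4}\sum_j\Theta_j=\int_0^TG_n(s,X_s)\dd A_s$, where $G_n(s,\cdot)=2h^{-3/4}U_{t_{j+1}-s}$ for $s\in[t_j,t_{j+1})$. This sequence is bounded in $L^2(\dd s\otimes\nu_J)$. Testing against product functions and using Step 2, we see that it converges weakly to
\[
c_*:=2c_\infty\int_0^1y^{3/4}\dd y=\tfrac87c_\infty .
\]
By Lemma \ref{avg}, $h^{-3/4}\sum_j(\vartriangle_jA)^2\to c_*A_T$ in $L^1$.

Finally, $\E A_h$ is a positive multiple of $h$ by \eqref{revuz}. By \eqref{mom},
\[
\E A_h^2\ge\frac{(\E A_h)^2}{\PP(A_h>0)}\ge ch^{7/4}.
\]
Taking expectations in the $L^1$ limit gives $c_*>0$.
\eop

\begin{rmk}\rm
By (F3), for $\dd L$-almost every $t$ the profile $X_t$ has a single contact point $r_t$ \citep{Z02}. So $\dd\eta^k_t=e_k(r_t)\dd L_t$ and $\dd\eta^2/\dd\eta^1=2\cos(\pi r_t)$. The first two modes of $\eta$ therefore determine $L$. For every $N\ge2$, the data needed to compute $\hat\theta^\eta_N$ already determine $\theta$ exactly on $\{L_T>0\}$.
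\end{rmk}

\begin{rmk}\label{robust}\rm
Stable convergence and convergence in probability are preserved by an absolutely continuous change of measure. Hence Theorems \ref{cont}, \ref{disc} and \ref{reg} hold for every initial law that is absolutely continuous with respect to $\mu_\theta$. This covers a process started from any $v\in K$ at any time before the observation begins. By Girsanov's theorem, they also hold, with the same estimators, when an unknown bounded measurable drift $f(t,x,X_t(x))$ is added to \eqref{spde}.
\end{rmk}

\section{Numerical results}\label{sec4}
The size of the bias can be evaluated without simulation. Integrating the density in (F3) gives $\E L_T=4\theta aT/(e^{4\theta a^2}-1)$. The mean of the limiting shift in Theorem \ref{cont}, in units of the standard error $\I^{-1/2}$, is therefore
\[
\I^{1/2}\beta(\theta)\,\E L_T=\frac{16\,\theta a}{e^{4\theta a^2}-1}\sqrt{\frac T{3\pi}} .
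\]
Table \ref{tab} lists some values. The shift can amount to several standard errors, and it grows like $\sqrt T$ on this scale. Confidence intervals should thus be centered at $\theta_N^*$ rather than at $\tilde\theta_N$.

\begin{table}[ht]
\centering
\caption{Mean limiting shift of the uncorrected LSE in standard errors, $\theta=1/2$.}\label{tab}
\begin{tabular}{lccc}
\hline
 & $a=0.25$ & $a=0.5$ & $a=1$\\
\hline
$T=1$ & 4.89 & 2.01 & 0.41\\
$T=10$ & 15.47 & 6.35 & 1.29\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec5}
For the reflected stochastic heat equation, ignoring the regulator shifts the limit law of the LSE by $\beta(\theta)L_T$. The shift can be removed using the sampled modes alone, and the corrected estimator attains the efficiency bound $6\theta/(\pi^2T)$. Observing the regulator continuously reveals $\theta$ exactly once the regulator has acted.

Three questions are left open. The efficiency bound is proved for $N^2\ll n\le N^{4-\varepsilon_0}$, and not for finer or continuous sampling. The case $a=0$, where $L_T$ is infinite \citep{Z04}, is not covered. For Theorem \ref{reg} we have neither a rate of convergence nor a closed form of $c_*$.

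\end{document}
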